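# CONSTANT-FACTOR OPTIMAL DISTRIBUTED TRACKING OF A SLOW RANDOM WALK ON ANY NETWORK WITH IDEAL LINKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sensors that exchange short messages instead of forwarding all their data lose some accuracy. For white Gaussian regression data and a $p$-dimensional parameter following a slow random walk, this loss is shown to be at most an absolute constant factor. Every connected network with ideal links admits a linear algorithm that sends on average $p$ real numbers per link, direction and time slot. Its error covariance, at every sensor and time, is at most $C$ times that of any algorithm with unlimited message length. The constant $C$ depends neither on the network, nor on $p$, nor on the regressor covariances, which may be singular. The algorithm is designed offline from the topology and the second-order statistics. For isotropic drift, the optimal steady-state mean-square deviation of each sensor is also given in closed form, within a factor of 42.

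*Index Terms*— Sensor networks, distributed tracking, LMS algorithm, distributed Kalman filtering, performance limits.

## 1. INTRODUCTION

Mateos, Schizas and Giannakis [1] derived the exact mean-square error (MSE) of the distributed least-mean square (D-LMS) algorithm when it tracks a random walk, and compared D-LMS with diffusion LMS [2]. Both algorithms exchange vectors of the size of the parameter. Behind this comparison lies a more basic question: how well can *any* algorithm track with so little communication? The main obstacle is that cycles bring the same data to a sensor along many paths, and a short message cannot separate what is new from what was already counted.

On a fixed network, distributed schemes approach centralized performance for small or vanishing step-sizes [3], [4]. Bounded tracking error is known under weak observability or excitation conditions [5], [6]. Suitable exchanges of estimates are optimal on trees [7], and competitive guarantees exist for a static scalar when information never reaches a sensor twice [8]. On general graphs, even the exchange of optimal estimates can aggregate information poorly [9], while sparse covers [10] avoid double counting at a delay factor logarithmic in the network size. To the author's knowledge, no bound on the ratio to the optimum was known that holds uniformly over networks and dimensions.

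This paper proves such a bound in three steps.

(i) For any linear state-space model with nonsingular process noise, all sensors can simultaneously match, within a factor of 2, a delayed centralized filter for their $r$-hop neighborhood, for every $r$. The traffic bound does not depend on the graph (Proposition 1).

(ii) In the white Gaussian setting of [1] with slow drift, this determines every eigenvalue of the optimal error covariance, relative to the drift covariance, within a factor of 42 (Proposition 2).

(iii) In the same setting, the whole error covariance can be brought within an absolute factor of the optimum (Proposition 3 and Corollary 1). This is the main result.

Unlike D-LMS, the algorithms need ideal links and known statistics, and they do not economize on computation.

Several ingredients are borrowed. Optimal linear fusion with precomputed gains is standard, see e.g. [11], and so is triggering transmissions on error variances [12]. Counting updates through a determinant is familiar from linear bandits [13]. The lower bound is a posterior Cramér–Rao argument [14]. The new ingredient, in the spirit of the Vitali covering lemma, is to aggregate data over a neighborhood only when the result helps *every* sensor that must relay it.

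*Notation:* $\lambda_i(\cdot)$ and $\nu_i(\cdot)$ denote the $i$-th largest and the $i$-th smallest eigenvalue, $(\cdot)^\dagger$ the pseudo-inverse, and $\|\cdot\|$ the Euclidean norm. The hop distance is $d(u,j)$, the diameter is $D$, and $B_j(r):=\{u:d(u,j)\le r\}$. LMMSE stands for linear minimum MSE. The error covariance of an estimator is the second-moment matrix of its error.

## 2. PROBLEM STATEMENT

### 2.1. Data Model

Consider $J$ sensors on a connected undirected graph. For all $j$ and $t\ge1$, assume:

**(a1)** $x_j(t)=h_j^T(t)s_0(t-1)+\epsilon_j(t)$, where $h_j(t)\sim\mathcal N(0,R_{h_j})$, $\epsilon_j(t)\sim\mathcal N(0,\sigma_j^2)$, $\sigma_j>0$ and $\sum_jR_{h_j}\succ0$.

**(a2)** $s_0(t)=s_0(t-1)+\zeta(t)\in\mathbb R^p$, where $s_0(t)=0$ for $t\le0$, $\zeta(t)\sim\mathcal N(0,R_\zeta)$ and $R_\zeta\succ0$.

**(a3)** All the variables $h_j(t)$, $\epsilon_j(t)$, $\zeta(t)$ are independent.

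**(a4)** The drift is slow: $\operatorname{rank}(R_{h_j})\operatorname{tr}(R_{h_j}R_\zeta)\le\sigma_j^2$.

Only sensor $j$ sees $h_j(t)$. Since $R_{h_j}$ may be singular, a sensor may need data from very different distances for different components of $s_0$.

From now on, coordinates are chosen so that the drift covariance is $I$. The regressor covariances become $R_j:=R_\zeta^{1/2}R_{h_j}R_\zeta^{1/2}$. Matrix inequalities between error covariances are unaffected by this change.

### 2.2. Algorithms and Performance Metrics

In slot $t$, a sensor acquires its data and receives, without noise, the real numbers that its neighbors prepared at the end of slot $t-1$. An algorithm has *traffic* at most $\kappa$ if the numbers sent over each link in each direction during the first $t$ slots total at most $\kappa t+o(t)$.

The competitors are allowed more. An estimator of $s_0(t)$ at sensor $j$ is *admissible* if it is any function, possibly randomized, of the pairs $(h_u(\tau),x_u(\tau))$ with $\tau\le t$ and $d(u,j)\le2(t-\tau)+1$. This includes flooding, diffusion LMS, and D-LMS, which covers two hops per iteration.

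The information gathered per slot within $r$ hops of sensor $j$ is
$$\Omega_j(r):=\sum_{u\in B_j(r)}\sigma_u^{-2}R_u .$$
Put $\|b\|_{j,r}^2:=b^T\Omega_j(r)^\dagger b$ if $b$ is in the range of $\Omega_j(r)$, and $+\infty$ otherwise. This quantity cannot increase when the ball is enlarged. The *horizons* of sensor $j$ are the integers
$$T_{j,i}:=\min\{r\ge1:\ r^2\lambda_i(\Omega_j(r))\ge1\},\qquad i=1,\dots,p. \tag{1}$$
They are finite by (a1).

## 3. ANALYSIS PRELIMINARIES

### 3.1. A Bound for All Algorithms

Define $P_j^\star(t)\succ0$ by
$$b^TP_j^\star(t)^{-1}b=\min_{\varphi(0)=b,\ \varphi(t)=0}\ \sum_{m=1}^t\Big[\|\varphi(m)-\varphi(m-1)\|^2+\varphi^T(m)\Omega_j(2m-1)\varphi(m)\Big]. \tag{2}$$

**Lemma 1:** *Under (a1)–(a3), every admissible estimator has error covariance at least $P_j^\star(t)$. Moreover, $I\preceq P_j^\star(t)\preceq P_j^\star(t+1)$, and*
$$\frac1{\nu_i(P_j^\star(t))}\le\frac1t+\frac3{T_{j,i}}. \tag{3}$$

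*Proof:* Given the admissible data, the trajectory of $s_0$ is Gaussian. The precision matrix $X$ of its endpoint is a Schur complement. It is given by (2), with $\Omega_j(2m-1)$ replaced by the sum of $\sigma_u^{-2}h_uh_u^T$ over $B_j(2m-1)$ at time $t-m+1$. The mean of a minimum is at most the minimum of the means, so $E[X]\preceq P_j^\star(t)^{-1}$. Any error covariance is therefore at least $E[X^{-1}]\succeq E[X]^{-1}\succeq P_j^\star(t)$.

Extending a path $\varphi$ by zero shows monotonicity in $t$, and $P_j^\star(1)=I$.

For (3), let $T=T_{j,i}$ and $n=\min(t,\lceil T/2\rceil)$. If $n=1$, the claim follows from $P_j^\star(t)\succeq I$. Otherwise $T\ge3$, and the path $\varphi(m)=\max(1-m/n,0)\,b$ gives
$$P_j^\star(t)^{-1}\preceq I/n+(n/3)\,\Omega_j(T-1).$$
By (1), the $i$-th largest eigenvalue on the right is at most
$$\frac1n+\frac{T+1}{6(T-1)^2}\le\frac1t+\frac2T+\frac1{2T}.\qquad\blacksquare$$

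By the same Schur complement formula, $P_j^\star(t)$ is the LMMSE error covariance of $s_0(t)$ given the vectors $\Omega_j(2m-1)^{1/2}s_0(t-m)$, $1\le m<t$, observed in unit white noise. Write the error of a linear estimator of $a^Ts_0(t)$ from these vectors as $\sum_m\alpha^T(m)\zeta(t-m)$ plus noise. Minimizing its variance gives the dual form
$$a^TP_j^\star(t)a=\min_{\alpha(0)=a}\Big[\sum_{m=0}^{t-1}\|\alpha(m)\|^2+\sum_{m=1}^{t-1}\|\alpha(m-1)-\alpha(m)\|_{j,2m-1}^2\Big]. \tag{4}$$

### 3.2. Local LMS Preprocessing

Regressors never have to be transmitted. Each sensor runs a stand-alone LMS filter, with $g_j(0)=0$ and $\mu_j=1/(3\operatorname{tr}R_j)$:
$$e_j(t)=x_j(t)-h_j^T(t)g_j(t-1),\qquad g_j(t)=g_j(t-1)+\mu_jh_j(t)e_j(t).$$
It then forms $z_j(t):=R_jg_j(t-1)+h_j(t)e_j(t)$. If $R_j=0$, it sets $z_j(t)=0$.

**Lemma 2:** *Under (a1)–(a4), $z_j(t)=R_js_0(t-1)+w_j(t)$. The zero-mean vectors $w_j(t)$ are uncorrelated with each other and with the drift, and $E[w_j(t)w_j^T(t)]\preceq8\sigma_j^2R_j$.*

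*Proof:* Drop the index $j$. Let $U$ project onto the range of $R$, and put $y(t)=g(t)-Us_0(t)$. With $h=h(t)$ and $\epsilon=\epsilon(t)$,
$$y(t)=(I-\mu hh^T)y(t-1)+\mu h\epsilon-U\zeta(t),\qquad w(t)=(R-hh^T)y(t-1)+h\epsilon .$$
The covariance of $y(t)$ starts at zero and evolves under an order-preserving affine map, so it is nondecreasing. Let $A=E[y^T(t-1)Ry(t-1)]$. The Gaussian fourth-moment formula gives $E[\|h\|^2(h^Ty(t-1))^2]\le3A\operatorname{tr}R$. Hence
$$0\le E\|y(t)\|^2-E\|y(t-1)\|^2\le-\mu A+\mu\sigma^2/3+\operatorname{rank}R,$$
and (a4) yields $A\le10\sigma^2/3$. By the same formula,
$$E[ww^T]=(\sigma^2+A)R+R\,E[y(t-1)y^T(t-1)]\,R\preceq(\sigma^2+2A)R\preceq8\sigma^2R.$$
Finally, $w_j(t)$ has zero mean given the entire drift, the other sensors' data, and the earlier data of sensor $j$. ∎

The algorithms below are *linear*: every message and estimate is a linear function of the $z_u(\tau)$ with deterministic coefficients. These coefficients are computed in the *design model*, where the $w_j(t)$ are independent Gaussian vectors with covariance exactly $8\sigma_j^2R_j$, independent of the drift.

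By Lemma 2, true error covariances are at most their design values, so it suffices to bound the latter. The design model supplies information $\Omega_j(r)/8$ per slot. Hence the lower bound $P_j^\star(t)$ holds in the design model too.

For $\|b\|_{j,r}<\infty$ and $1\le n\le\tau$, define the block average
$$\frac1n\sum_{l=\tau-n+1}^{\tau}b^T\Omega_j(r)^\dagger\sum_{u\in B_j(r)}\sigma_u^{-2}z_u(l). \tag{5}$$
It equals $b^Ts_0(\tau)-\sum_{m=1}^n\frac mn\,b^T\zeta(\tau-n+m)$, plus noise of design variance $8\|b\|_{j,r}^2/n$.

## 4. NEIGHBORHOOD FILTERING

### 4.1. The Base Algorithm

This subsection needs only the following model, which includes the design model when $F=I$.

**(a5)** $s_0(t)=Fs_0(t-1)+\zeta(t)$ and $s_0(0)=0$, where $\zeta$ is zero-mean white with covariance $I$. The data $z_u(\tau)$ have zero mean and finite variance, and are uncorrelated with $\zeta(t)$ for $t\ge\tau$.

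Thus $F$ may be unstable, and the observation noise may be correlated in space and time.

Let $\Pi_{j,r}(t|\tau)$ be the LMMSE error covariance of $s_0(t)$ given all data of $B_j(r)$ up to time $\tau$. For $t\ge\max(\tau,0)$,
$$\Pi_{j,r}(t+1|\tau)=F\,\Pi_{j,r}(t|\tau)F^T+I. \tag{6}$$

The *report* $(j,r,a)$ due at time $t$ is the LMMSE estimate of the scalar $a^Ts_0(t)$ from the data of $B_j(r)$ up to time $t-2r$. It is a sum of terms, each computable by one sensor. The sum is accumulated along a shortest-path tree rooted at $j$ in $r$ slots, and is sent back down the tree in $r$ more slots. All of $B_j(r)$ then knows it by time $t$. The cost is one number in each direction on each tree link.

Fix $\gamma>1$. In every slot, each sensor $u$ sends its latest estimate $\hat s_u$ to its neighbors, starting from $\hat s_u(0)=0$. At time $t$ its list of inputs initially contains its own and its neighbors' estimates from time $t-1$. Let $P_u$ be the LMMSE error covariance of $s_0(t)$ given the current list. The lists are extended as follows.

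> **Selection rule.** While there are $j$, $a$ and $0\le r\le D$, with $t-2r\ge1$, such that
> $$a^TP_ua>\gamma\,a^T\Pi_{j,r}(t|t-2r)\,a\quad\text{for every }u\in B_j(r), \tag{7}$$
> add the report $(j,r,a)$ to the list of every $u\in B_j(r)$.

Then $\hat s_u(t)$ is the LMMSE estimate from the final list, and $P_u(t)$ is its error covariance. The rule involves only covariances and is run offline. A report due at time $t$ can therefore be started at time $t-2r$.

**Proposition 1:** *Under (a5) and with ideal links, the selection rule terminates, the traffic is at most $p+\log_\gamma\det(I+F^TF)$, and*
$$P_j(t)\preceq\gamma\,\Pi_{j,r}(t|t-3r)\qquad\text{for all }j,\ t\ge1,\ r\ge0. \tag{8}$$

*Proof:* No input at time $t$ is correlated with $\zeta(t)$. Also, sensor $u$ may use the estimate $F\hat s_v(t-1)$, where $v$ is $u$ or a neighbor of $u$. So throughout the selection,
$$I\preceq P_u\preceq FP_v(t-1)F^T+I. \tag{9}$$

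*Termination.* A selected report replaces $P_u$ by some $P_u'\preceq P_u$ with $a^TP_ua>\gamma a^TP_u'a$, at every $u\in B_j(r)$. All eigenvalues of $(P_u')^{-1}P_u$ are at least 1, and one exceeds $\gamma$. Hence $\det P_u$ falls by a factor greater than $\gamma$. By (9), this can happen only finitely often.

*Traffic.* For $P\succeq I$,
$$\det(FPF^T+I)=\det P\,\det(P^{-1}+F^TF)\le\det P\,\det(I+F^TF).$$
So the number of reports due at time $t\ge2$ that involve sensor $u$ is at most
$$\log_\gamma\det(I+F^TF)+\log_\gamma\det P_u(t-1)-\log_\gamma\det P_u(t).$$
Sum over $t$, using $P_u(1)=I\preceq P_u(t)$. Every report crossing a link of $u$ involves $u$, and is due at most $2D$ slots after it starts. Adding $p$ for the estimates gives the traffic bound.

*Accuracy.* The case $r>D$ follows from $r=D$, and the case $t\le3r$ is trivial. Otherwise, fix $b$ and let $a=(F^r)^Tb$. When selection stops at time $t-r$, some $u\in B_j(r)$ satisfies
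$$a^TP_u(t-r)a\le\gamma\,a^T\Pi_{j,r}(t-r|t-3r)a .$$
Apply (9) along a walk of $r$ steps from $u$ to $j$, with pauses allowed. This gives
$$b^TP_j(t)b\le a^TP_u(t-r)a+\sum_{l=0}^{r-1}\|(F^l)^Tb\|^2 .$$
By (6), the right-hand side is at most $\gamma\,b^T\Pi_{j,r}(t|t-3r)b$. ∎

The helping sensor $u$ depends on $b$. This causes no difficulty, because (9) holds in all directions at once.

### 4.2. Closed-Form MSD Limits

Return to (a1)–(a4), and run the base algorithm with $F=I$ and $\gamma=2$.

**Proposition 2:** *Assume (a1)–(a4) and ideal links. In the coordinates of Section 2.1, consider the $i$-th smallest eigenvalue of the error covariance at sensor $j$. For any admissible estimator, its lower limit as $t\to\infty$ is at least $T_{j,i}/3$. For the base algorithm it is at most $14T_{j,i}$ at all times. The base algorithm has traffic at most $2p$, and sends at most $1022p$ numbers per link and direction in any one slot.*

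In particular, if $R_\zeta=qI$, the optimal steady-state mean-square deviation (MSD) in the original coordinates satisfies
$$\frac q3\sum_{i=1}^pT_{j,i}\ \le\ \mathrm{MSD}_j^{\mathrm{opt}}(\infty)\ \le\ 14q\sum_{i=1}^pT_{j,i}. \tag{10}$$

*Proof:* The lower bound is Lemma 1, and the traffic bound is Proposition 1. For the upper bound, we claim that
$$b^TP_j(t)b\le10r\|b\|^2+4\|b\|_{j,r}^2/r\qquad\text{for all }b\text{ and }r\ge1. \tag{11}$$
If $t<7r$, this follows from $P_j(t)\preceq tI$. Otherwise, use (5) with $\tau=t-3r$ and $n=4r$. Since $\sum_{m\le n}(m/n)^2\le n/2$ for $n\ge4$,
$$b^T\Pi_{j,r}(t|t-3r)b\le5r\|b\|^2+2\|b\|_{j,r}^2/r,$$
and (8) gives (11).

Now take $r=T_{j,i}$. On the span of the $i$ leading eigenvectors of $\Omega_j(r)$, one has $\|b\|_{j,r}^2\le r^2\|b\|^2$. By the Courant–Fischer theorem,
$$\nu_i(P_j(t))\le14T_{j,i}. \tag{12}$$
The single-slot bound is proved in Appendix A. ∎

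## 5. TRACKING PERFORMANCE IN EVERY DIRECTION

Matching eigenvalues does not match the error of every functional $a^Ts_0$. That is needed for the excess MSE (EMSE), and for the MSD under anisotropic drift. The best estimate of one functional may combine fresh nearby data with older data from many distances, whereas (8) treats one radius at a time. We therefore add one layer per dyadic radius, and show that all layers together cost $O(p)$ traffic.

**Proposition 3:** *Under (a1)–(a4) and with ideal links, there is a linear algorithm with traffic at most $62p$ whose error covariance at every sensor $j$ and time $t\ge1$ is at most $C_0P_j^\star(t)$, where $C_0=11000$.*

Sections 5.1–5.3 contain the proof.

### 5.1. The Layered Algorithm

The base algorithm runs unchanged. For each $r\in\{1,2,4,\dots\}$ and $\tau\in\{r,2r,3r,\dots\}$ there is an additional *run* $(r,\tau)$. By the end of slot $\tau+3r$, it gives each sensor $u$ an estimate $\hat s_u^r(\tau)$ of $s_0(\tau)$. This estimate uses only data up to time $\tau$, and its error covariance is denoted $Y_u^r(\tau)$. Both are zero for $\tau\le0$. The output of sensor $j$ at time $t$ is $\hat s_j^1(t-3)$.

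During a run, sensor $u$ holds a list that its neighbors also learn. The list starts with $\hat s_u(\tau)$ and $\hat s_u^r(\tau-r)$. Every scalar added to it is announced to all neighbors in the next slot. The *current estimate* of $u$ is the LMMSE estimate of $s_0(\tau)$ from this list, with error covariance $Y_u$. Define the tolerance
$$N_r(Y):=r(I+Y/r)^{1/2}.$$

*Phase 1.* Let $\tau'$ be the largest multiple of $2r$ not exceeding $\tau-6r$. Then $\tau-\tau'\le7r$, and $\hat s_j^{2r}(\tau')$ is known to $j$ by time $\tau$. The *reference* of $j$ is the LMMSE estimate of $s_0(\tau)$ from $\hat s_j^{2r}(\tau')$ and the data of $B_j(r)$ up to time $\tau$. Call its error covariance $\Gamma_j$. While some $j$ and $a$ satisfy
$$a^T(Y_u-\Gamma_j)a>a^TN_r(Y_u)a\quad\text{for every }u\in B_j(r), \tag{13}$$
add the inner product of $a$ with this reference to all lists in $B_j(r)$. These reports are delivered by slot $\tau+2r$, as in Section 4.1.

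*Phase 2.* There are $r$ rounds, and round $l$ takes place at the end of slot $\tau+2r+l$. Sensor $u$ then knows the estimate that each neighbor $v$ held before this round. Let $Y_v^-$ be its error covariance. While some $v$ and $a$ satisfy
$$a^T(Y_u-Y_v^-)a>a^TN_r(Y_u)a/r, \tag{14}$$
sensor $u$ adds the inner product of $a$ with that estimate to its list. After round $r$, its current estimate is $\hat s_u^r(\tau)$.

All selections are made offline, in order of increasing $\tau$.

### 5.2. Traffic Evaluation

The function $\Phi_r(Y):=2\operatorname{tr}(I+Y/r)^{1/2}$ is concave, with gradient $N_r(Y)^{-1}$. For $0\preceq Y'\preceq Y$ and $a\ne0$, it follows that
$$\Phi_r(Y)-\Phi_r(Y')\ge\operatorname{tr}[N_r(Y)^{-1}(Y-Y')]\ge\frac{a^T(Y-Y')a}{a^TN_r(Y)a}.$$
An addition under (13) thus lowers $\Phi_r(Y_u)$ by at least 1, and makes $u$ send at most two numbers per link. An addition under (14) lowers it by at least $1/r$, and makes $u$ send one. So both phases terminate, and $u$ sends at most $2r$ numbers per link for each unit by which $\Phi_r(Y_u)$ falls.

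It remains to bound the rise of $\Phi_r(Y_u)$ between runs. Let $Y=Y_u^r(\tau-r)$, and let $\tilde Y$ be the initial covariance of run $(r,\tau)$. Write $\nu=\nu_i(Y)$, $\tilde\nu=\nu_i(\tilde Y)$ and $T=T_{u,i}$. The initial list ensures $\tilde Y\preceq Y+rI$ and $\tilde Y\preceq P_u(\tau)$. By (12),
$$\tilde\nu-\nu\le\min(r,14T).$$
Sensor $u$ knows $\hat s_u^r(\tau-r)$ at time $\tau+2r$. As an estimate of $s_0(\tau+2r)$, it has error covariance $Y+3rI$, so $Y+3rI\succeq P_u^\star(\tau+2r)$. If $\tau\ge T$, then (3) gives $\nu+3r\ge T/4$, and hence $\nu+r\ge T/12$. By concavity of the square root, index $i$ contributes at most
$$\frac{\tilde\nu-\nu}{r\sqrt{1+\nu/r}}\le\min\Big(\frac{14T}r,\ \sqrt{\frac{12r}T}\Big) \tag{15}$$
to the rise.

Sum (15) over dyadic $r$, splitting at $r=2.5T$. The result is at most
$$11.2+\frac{\sqrt{30}}{1-2^{-1/2}}<30.$$
Only finitely many runs have $\tau<\max_iT_{u,i}$. Layer $r$ starts at most $t/r$ runs by time $t$. Its total fall is at most its total rise, because $\Phi_r(Y)\ge\Phi_r(0)$. All layers together therefore send at most $60pt+o(t)$ numbers per link and direction. With the base algorithm, the traffic is at most $62p$.

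### 5.3. MSE Evaluation

*Step 1: one run.* Fix $j$ and $a$. When Phase 1 stops, (13) fails at some $u\in B_j(r)$. Follow a shortest path from $u$ to $j$ through the $r$ rounds, using the failure of (14) at the end of each round. Throughout the run $Y_v\preceq P_v(\tau)$ for every $v$, and the matrix square root is operator monotone. Therefore
$$a^TY_j^r(\tau)a\le a^T\Gamma_ja+2\max_{u\in B_j(r)}a^TN_r(P_u(\tau))a. \tag{16}$$

*Step 2: splitting a functional across scales.* Fix $j$, $t$ and $a$. Put $V=a^TP_j^\star(t)a$, let $\alpha$ attain (4), and let $2^n\le t<2^{n+1}$. Set $m_k=0$ for $k\le2$. For $3\le k\le n$, let $m_k$ minimize $\|\alpha(m)\|$ over $2^{k-3}\le m<2^{k-2}$. Define
$$a_k=\alpha(m_k),\qquad b_k=a_k-a_{k+1}\quad(k<n),\qquad b_n=a_n .$$
Then $a_0=a$ and $a_k=\sum_{l=k}^nb_l$. For $k<n$, the vector $b_k$ is a sum of at most $2^k$ increments $\alpha(m-1)-\alpha(m)$, each with $2m-1\le2^k$. Different $k$ use different increments. The choice of $m_k$ and the Cauchy–Schwarz inequality give
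$$\sum_{k\le n}2^k\|a_k\|^2\le8V,\qquad\sum_{k<n}2^{-k}\|b_k\|_{j,2^k}^2\le V. \tag{17}$$
Let $c_k=2^k\|b_k\|^2+2^{-k}\|b_k\|_{j,2^k}^2$ for $k<n$, and $c_n=2^n\|b_n\|^2$. By (17), $\sum_kc_k\le25V$.

*Step 3: summing the tolerances.* Let $r=2^k$, $u\in B_j(r)$, $1\le\tau\le t$ and $k\le l\le n$. We have
$$b_l^TP_u(\tau)b_l\le20c_l .$$
For $l<n$, this is (11) at sensor $u$ with radius $2^{l+1}$, since $B_j(2^l)\subseteq B_u(2^{l+1})$. For $l=n$, it follows from $P_u(\tau)\preceq tI$. Using $b^TNb\le\|b\|\,\|Nb\|$, we get
$$b_l^TN_r(P_u(\tau))b_l\le\big(r\|b_l\|^2\big)^{1/2}\big(r\|b_l\|^2+20c_l\big)^{1/2}\le5\cdot2^{(k-l)/2}c_l .$$
The triangle inequality now gives
$$a_k^TN_r(P_u(\tau))a_k\le E_k:=5\Big(\sum_{l=k}^n2^{(k-l)/4}\sqrt{c_l}\Big)^2 .$$
By Young's convolution inequality,
$$\sum_kE_k\le5(1-2^{-1/4})^{-2}\sum_lc_l\le5000V. \tag{18}$$

*Step 4: chaining the layers.* Let $\tau_0=t-3$, and let $\tau_{k+1}$ be the largest multiple of $2^{k+1}$ not exceeding $\tau_k-6\cdot2^k$. Put $W_k=a_k^TY_j^{2^k}(\tau_k)a_k$.

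Suppose $k<n$ and $\tau_k>0$, and let $r=2^k$. One estimator of $a_k^Ts_0(\tau_k)$ available to the reference is $a_{k+1}^T\hat s_j^{2r}(\tau_{k+1})$ plus the average (5) for $b_k$ over the last $r$ slots. Its error has three uncorrelated parts:

- the error at time $\tau_{k+1}$, with variance $W_{k+1}$;
- observation noise, with variance $8\|b_k\|_{j,r}^2/r$;
- at most $7r$ later drift increments, whose coefficients are convex combinations of $a_k$ and $a_{k+1}$.

By (16),
$$W_k\le W_{k+1}+8\|b_k\|_{j,r}^2/r+7r\big(\|a_k\|^2+\|a_{k+1}\|^2\big)+2E_k .$$
This also holds when $\tau_k\le0$, since then $W_k=0$. Moreover, $W_n\le t\|a_n\|^2\le16V$. Summing over $k$ with (17) and (18) gives
$$W_0\le(16+8+84+10000)V.$$
The output is three slots old, which adds at most $3\|a\|^2\le3V$. Since $a$ was arbitrary, Proposition 3 follows. ∎

### 5.4. One Vector per Slot

**Corollary 1:** *Assume (a1)–(a4) and ideal links. There is an absolute constant $C$ with the following properties.*

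*(i) Some linear algorithm with traffic at most $p$ has, at every sensor and time, error covariance at most $C$ times that of every admissible estimator. In particular, its MSD and EMSE are within a factor $C$ of the optimum at every sensor.*

*(ii) If $R_\zeta=qI$, some linear algorithm never sends more than $p$ numbers per link, direction and slot, and has steady-state MSD within a factor $C$ of the optimum at every sensor.*

*Proof:* Group the slots into frames of length $M$, keeping the local LMS filters at full rate. The state $s_0(Mn)/\sqrt M$ and the data $z_j(M(n-1)+1)/\sqrt M$ satisfy the conclusion of Lemma 2, with unit drift covariance. Run one step of an algorithm per frame, and spread its messages over the frame. Multiply its output by $\sqrt M$ and hold it until the next frame ends.

This divides the traffic by $M$, and turns an error covariance bound $P$ into $M(P+I)$. For (i), apply Proposition 3 with $M=62$ and use Lemma 1. For (ii), apply Proposition 2 with $M=1022$. The value $C=7\times10^5$ covers both cases. ∎

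**Remark 1** Assumption (a4) is used only in Lemma 2. Suppose instead that sensor $j$ observes $x_j(t)=H_js_0(t-1)$ plus white Gaussian noise of covariance $\sigma_j^2I$, with $H_j$ fixed and known. Taking $z_j=H_j^Tx_j$ and $R_j=H_j^TH_j$, all the results hold with no restriction on the speed of the drift.

## 6. COMPARISON WITH D-LMS

No tuning gives D-LMS a guarantee like Corollary 1. Take $p=1$, $R_{h_j}=\sigma_j^2=1$, $R_\zeta=q\le1/2$, ideal links and zero initial conditions. Consider the recursions [1, eqs. (4)–(6)], with any step-size $\mu$, penalty coefficient and bridge set.

Conditioned on the drift, all sensors have the same mean error, which obeys $m(t)=(1-2\mu)m(t-1)-\zeta(t)$. Its limiting variance is at least $q/(4\mu)$. Also, the latest observation noise alone contributes $4\mu^2$ to the MSD. On every graph, therefore,
$$\liminf_{t\to\infty}\mathrm{MSD}_j(t)\ge\max\Big(4\mu^2,\frac q{4\mu}\Big)\ge(q/2)^{2/3}.$$

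On a complete binary tree, a ball of radius $2k$ contains at least $\min(J,2^k)$ sensors. If $J\ge1/q$, then $T_{j,1}\le2\lceil\log_2(1/q)\rceil$. The base algorithm thus attains
$$\mathrm{MSD}_j(t)\le28q\lceil\log_2(1/q)\rceil$$
at every sensor, with traffic at most 2. The ratio between the two errors is unbounded as $q\to0$.

## 7. CONCLUDING REMARKS

For a slow random walk observed through white Gaussian regressors over ideal links, an average of one parameter-sized message per link, direction and slot is as good as unlimited communication, up to an absolute constant. This holds on every connected graph, at every sensor, and for every linear functional of the parameter. The constants were not optimized.

Link noise, a central concern of [1], is covered here only by the lower bound. Whether an absolute constant is attainable over power-limited noisy links, or without an offline design, is not settled by this paper.

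## A. SINGLE-SLOT TRAFFIC OF THE BASE ALGORITHM

Fix a sensor $u$ and a slot $t$, and write $T_i=T_{u,i}$. Consider a report $(j,r,a)$, with $\|a\|=1$, that crosses a link of $u$ in slot $t$ and is due at time $t'$. Then $t\ge2$ and $1\le n:=t'-t+1\le2r$.

*Each such report lowers eigenvalues with long horizons.* The report's error variance is at least $2r\ge n$. Let it change the covariance at $u$ from $P$ to $P'$, with eigenvalues $\nu_i$ and $\nu_i'$. By (7) with $\gamma=2$,
$$\prod_i\frac{\nu_i+n}{\nu_i'+n}\ge\frac{a^TPa+n}{a^TP'a+n}\ge\frac32 .$$
The matrix $P-P'\succeq0$ has rank one, so $\nu_{i-1}\le\nu_i'\le\nu_i$. By telescoping, the factors with $\nu_i\le n/4$ have product at most $5/4$. Hence
$$\sum_{i:\ \nu_i>n/4}\ln(\nu_i/\nu_i')\ge\ln(6/5). \tag{19}$$
By (9) and (12), $\nu_i\le15T_i$. Every index in (19) therefore satisfies $t'\le t-1+60T_i$.

*Each eigenvalue falls by a bounded amount in that window.* Let $t_1=t-1$, $t_2=t_1+60T_i$ and $\nu(l)=\nu_i(P_u(l))$. In each slot the eigenvalue first rises by 1 because of the drift, and afterwards only falls. By (3), the total rise of its logarithm between $t_1$ and $t_2$ is at most
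$$\sum_{l=t_1}^{t_2-1}\ln\Big(1+\frac1l+\frac3{T_i}\Big)\le\ln\frac{t_2}{t_1}+180 .$$
The total fall equals the total rise plus $\ln(\nu(t_1)/\nu(t_2))$. By (3) and the bound $\nu(t_1)\le\min(t_1,14T_i)$, it is at most
$$180+\ln\Big[\frac{\nu(t_1)}{t_1}\Big(181+\frac{3t_1}{T_i}\Big)\Big]\le180+\ln223<186 .$$

Summing (19) over the reports shows that there are at most $186p/\ln(6/5)<1021p$ of them. The estimate $\hat s_u$ accounts for $p$ more numbers. ∎

## B. REFERENCES

[1] G. Mateos, I. D. Schizas, and G. B. Giannakis, "Closed-form MSE performance of the distributed LMS algorithm," 2009.

[2] C. G. Lopes and A. H. Sayed, "Diffusion least-mean squares over adaptive networks: Formulation and performance analysis," *IEEE Trans. on Signal Processing*, vol. 56, pp. 3122–3136, 2008.

[3] J. Chen and A. H. Sayed, "On the learning behavior of adaptive networks – Part II: Performance analysis," arXiv:1312.7580.

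[4] S. Kar and J. M. F. Moura, "Convergence rate analysis of distributed gossip (linear parameter) estimation: Fundamental limits and tradeoffs," arXiv:1011.1677.

[5] G. Battistelli and L. Chisci, "Kullback–Leibler average, consensus on probability densities, and distributed state estimation with guaranteed stability," *Automatica*, vol. 50, 2014.

[6] D. Gan, S. Chen, and Y. Wang, "Tracking analysis of compressed-communication distributed adaptive estimation for time-varying parameters," arXiv:2610.39229.

[7] M. O. Sayin, S. S. Kozat, and T. Başar, "Team-optimal distributed MMSE estimation in general and tree networks," *Digital Signal Processing*, 2017.

[8] O. Feinerman and A. Korman, "Clock synchronization and distributed estimation in highly dynamic networks: An information theoretic approach," arXiv:1504.08247.

[9] K. Dasaratha, B. Golub, and N. Hak, "Learning from neighbours about a changing state," *Review of Economic Studies*, vol. 90, 2023.

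[10] B. Awerbuch and D. Peleg, "Sparse partitions," in *Proc. of IEEE FOCS*, 1990.

[11] F. Rego, "Steady state distributed Kalman filter," arXiv:2603.20013.

[12] S. Trimpe and R. D'Andrea, "Event-based state estimation with variance-based triggering," *IEEE Trans. on Automatic Control*, vol. 59, 2014.

[13] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," in *Proc. of NIPS*, 2011.

[14] P. Tichavský, C. H. Muravchik, and A. Nehorai, "Posterior Cramér–Rao bounds for discrete-time nonlinear filtering," *IEEE Trans. on Signal Processing*, vol. 46, 1998.
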